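\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\law}[1]{\mathrm{Law}(#1)}
\newcommand{\dint}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Threshold trading with non-rigid stationary increments:\\ ergodicity without mixing assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

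\begin{document}
\maketitle

\begin{abstract}
A threshold strategy buys an asset below one level and sells it above another. To optimize its long-run performance, one must first know that the resulting trades have a limiting law.

We study this question for stationary, ergodic, zero-mean price increments. We assume that they are non-rigid: given all the other increments, the sum over some block has a diffuse component with positive probability. No Markov property or mixing condition is required. From every initial price, the trades obey a law of large numbers, and their laws converge in total variation up to a finite period. A period can occur, but not when the price is a square-integrable martingale or never repeats a value. This covers fractional and rough volatility, GARCH$(1,1)$ and sampled fractional Brownian motion. A version for integer prices is included.

For real-valued prices, under the same assumptions, we express the limiting overshoot and the mean gain through a finite dam. For bounded rewards, we give a model-free rule that performs as well as the best fixed thresholds in a compact set.
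\end{abstract}

\section{Introduction}

Consider a trader who buys when the price falls below $a$ and sells when it next exceeds $b$. Comparing thresholds by the average utility per trade presupposes that the sequence of trades settles down. This does not follow from ergodicity of the price increments. The price wanders far from the thresholds, and the trades typically occupy a set of times of density zero.

Lovas and R\'asonyi \cite{LR} proved convergence in law and a law of large numbers for the trades. Their increments are square-integrable Markovian martingale differences, bounded on one side, that satisfy a Doeblin minorization. For a single level and i.i.d.\ increments, convergence of overshoots is due to Mijatovi\'c and Vysotsky \cite{MV1}. Both proofs use that the successive crossings form a Markov chain. Among the problems left open in \cite{LR} are non-Markovian stochastic volatility, unbounded increments and rewards, and adaptive optimization of the thresholds.

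We address these problems for stationary, ergodic, zero-mean increments under one further hypothesis, Assumption \ref{as:nonrigid}. It says, roughly, that the past and the future of the increments together do not pin down the price change over a finite block. Nothing is assumed about the decay of dependence. For square-integrable martingales, and for prices that never repeat a value, the law of the entire sequence of trades after the $n$th one then converges in total variation. The limit has a trivial tail, even if the increments are not weakly mixing. In general a finite period may remain. We obtain no rates of convergence.

The proof perturbs the path locally so as to insert trades without changing its distant future. As a result, the remote future cannot tell how many trades have taken place.

Section \ref{sec:stability} contains the main theorem, examples and counterexamples. Section \ref{sec:trading} treats the choice of thresholds, and Section \ref{sec:overshoots} identifies the limiting overshoot and the mean gain. The proofs are in Section \ref{sec:proofs}, and open questions are listed in Section \ref{sec:con}.

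\section{Stability of the sequence of trades}\label{sec:stability}

Let $\G$ be $\R$ or $\Z$, and let $\lambda$ be Lebesgue or counting measure, respectively. The second case models prices on a tick grid. Let $X=(X_n)_{n\in\Z}$ and $S_0$ be $\G$-valued and independent, and put
\[
S_n=S_0+X_1+\dots+X_n,\qquad n\ge1 .
\]
In particular, $S_0$ may be any constant.

\begin{assumption}\label{as:erg}
The process $X$ is stationary and ergodic, $\E|X_1|<\infty$ and $\E X_1=0$.
\end{assumption}

\begin{assumption}[Non-rigidity]\label{as:nonrigid}
There is $m\ge1$ such that, with positive probability, the conditional law of
\[
Y:=X_1+\dots+X_m\qquad\text{given}\qquad \Xi:=(X_k)_{k\notin\{1,\dots,m\}}
\]
has a non-zero absolutely continuous component (if $\G=\R$), or charges two consecutive integers (if $\G=\Z$).
\end{assumption}

Fix real thresholds $a\le b$. Following \cite{LR}, set $L_0:=0$ and
\[
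T_{n+1}:=\min\{k>L_n: S_k<a\},\qquad L_{n+1}:=\min\{k>T_{n+1}: S_k>b\}.
\]
The $n$th trade is recorded as
\[
U_n:=(X_{T_n},S_{T_n},X_{L_n},S_{L_n},L_n-T_n).
\]
Its \emph{gain} is $S_{L_n}-S_{T_n}$ and its \emph{holding time} is $L_n-T_n$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:erg} and \ref{as:nonrigid} hold. Then all $T_n,L_n$ are almost surely finite. There are a stationary ergodic sequence $(U_n^*)_{n\ge1}$ and an integer $d\ge1$, neither depending on $S_0$, with the following properties.
\begin{enumerate}
\item[(i)] For every measurable $\phi$ with $\E|\phi(U_1^*)|<\infty$,
\[
\frac1n\sum_{j=1}^n\phi(U_j)\to\E\phi(U_1^*)\quad\text{almost surely.}
\]
\item[(ii)] For $r=1,\dots,d$, the laws of $(U_{nd+r},U_{nd+r+1},\dots)$ converge in total variation as $n\to\infty$. The average of the $d$ limits is $\law{U_1^*,U_2^*,\dots}$.
\item[(iii)] Suppose in addition that one of the following holds:
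\begin{enumerate}
\item[(M)] $\E X_1^2<\infty$ and $\E[X_1\mid X_0,X_{-1},\dots]=0$;
\item[(N)] $\G=\R$ and $\P(X_1+\dots+X_n=0)=0$ for all $n\ge1$.
\end{enumerate}
Then $d=1$, so that
\[
\law{U_n,U_{n+1},\dots}\to\law{U_1^*,U_2^*,\dots}\quad\text{in total variation.}
\]
Moreover, the tail $\sigma$-algebra of $(U_n^*)$ is trivial.
\end{enumerate}
\end{theorem}

The proof is given in Section \ref{sec:proofs}. In the examples we use that if $Y$ has a conditional density given a $\sigma$-algebra containing $\sigma(\Xi)$, then it has one given $\Xi$.

\begin{example}[Fractional and rough volatility]
Let $W,W'$ be independent two-sided Brownian motions and $|\varrho|<1$. Let $\sigma_t>0$ be a fixed measurable functional of $(W_{t-u}-W_t)_{u\ge0}$ with $\E\sigma_0^2<\infty$, and set
\[
X_n=\int_{n-1}^n\sigma_t\big(\varrho\dint W_t+\sqrt{1-\varrho^2}\dint W'_t\big).
\]
These are stationary ergodic martingale differences. Given $W$, they are independent non-degenerate Gaussian variables. Hence both assumptions and (M) hold. Taking for $\log\sigma$ a stationary fractional Ornstein--Uhlenbeck process, with any Hurst index, gives the models of \cite{CR,GJR} that are singled out in \cite{LR}.
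\end{example}

\begin{example}[Other models]
(a) Let $X_n=\sigma_n\eps_n$, $\sigma_{n+1}^2=\omega+\alpha X_n^2+\beta\sigma_n^2$ be a stationary GARCH$(1,1)$ process, with $\omega,\alpha,\beta>0$ and $\alpha+\beta<1$. Let the i.i.d.\ $\eps_n$ have a density, mean $0$ and variance $1$. Take $m=2$. The variables $(\eps_k)_{k\ne1,2}$ and $\beta X_1^2+X_2^2$ determine $\Xi$. Given them, $(X_1,X_2)$ has a density with respect to arc length on an ellipse, so $Y$ has a density. Both assumptions and (M) hold.

(b) Let $X$ be centred, stationary and Gaussian, with a spectral density $f$ such that $1/f$ is integrable. By Kolmogorov's interpolation formula, $X_1$ has positive conditional variance given all other increments. Both assumptions and (N) hold. This includes fractional Gaussian noise with any Hurst index in $(0,1)$.

(c) Let $X_n=\sigma_n\eps_n$, where $\sigma$ is stationary, ergodic, $\{0,1\}$-valued and not identically zero. Let the $\eps_n$ be i.i.d.\ uniform on $\{-1,0,1\}$ and independent of $\sigma$. Both assumptions and (M) hold with $\G=\Z$. Here $\sigma$ may be periodic.
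\end{example}

\begin{remark}
Suppose that $X$ is a stationary Markov chain whose kernel dominates $\alpha\ell$, where $\alpha>0$ and $\ell$ is a uniform law, as in \cite{LR}. Then $\law{X}$ dominates $\alpha^2$ times a law under which $X_1\sim\ell$ is independent of all other increments. So Assumption \ref{as:nonrigid} holds with $m=1$. For stationary chains, Theorem \ref{thm:main} therefore contains Theorem 2.6 of \cite{LR}, apart from its geometric rate.
\end{remark}

The next two examples show that the period is a real phenomenon, and that minorization conditional on the past alone is not enough. In both, $\G=\R$ and $a=b=0$.

\begin{example}[A non-trivial period]
Concatenate i.i.d.\ blocks $(\xi,-\xi,\xi,-\eta)$, where $\xi,\eta$ are independent and uniform on $[1,2]$, and choose the phase uniformly. Both assumptions hold, with $m=1$. Let $S_0=10$, so that no trade occurs in the initial incomplete block. A block starting at the price $y$ contains two sales if $y<0<y+\xi$, and almost surely none otherwise. The second of these trades has holding time $1$. Thus $L_n-T_n=1$ for all even $n$. The holding time of $U_1^*$ has infinite mean by Theorem \ref{thm:dam} below. In view of Theorem \ref{thm:main}(ii), $\law{U_n}$ does not converge.
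\end{example}

\begin{example}[Conditioning on the past is not enough]
Let $\hat S$ be a Markov chain on $\R$ that moves as follows. With probability $1/2$ it makes a uniform step in $[-1/2,1/2]$. Otherwise it is rounded up or down to an integer, without bias. Start it from the equal mixture of $\delta_0$ and the uniform law on $[0,1)$, which is invariant for its fractional part. Its increments $X_n$ are bounded, stationary, ergodic martingale differences. Their conditional law given the past dominates half of a uniform law.

Let $S_0=s\in(0,1)$. On the event $\{\hat S_0=0\}$, every rounding puts the price in $s+\Z$. Each trade then ends exactly at $s$ with conditional probability bounded away from zero, so such sales have positive lower frequency. No law has an atom at every $s\in(0,1)$. Hence Theorem \ref{thm:main}(i) fails for this process.
\end{example}

\section{Trading with adaptive thresholds}\label{sec:trading}

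In this section $\G=\R$. Let $\psi(g,t)$ be a bounded measurable reward for a trade with gain $g$ and holding time $t$. In \cite{LR}, $\psi(g,t)=u(g+\mu t)-p(t)$, with a utility $u$, a trend $\mu$ and an impatience penalty $p$. By Theorem \ref{thm:main}(i), for each pair $\theta=(a,b)$ the limit
\[
J(\theta):=\lim_{n\to\infty}\frac1n\sum_{j=1}^n\psi(S_{L_j}-S_{T_j},L_j-T_j)
\]
exists almost surely and is deterministic. The trader wishes to attain $\max_\Theta J$ for a non-empty compact set $\Theta\subset\{(a,b):a\le b\}$, without knowing the law of $X$.

Choose $\rho>0$ with $\Theta\subset[-\rho,\rho]^2$, and a sequence $\theta^1,\theta^2,\dots$ dense in $\Theta$. Call a time $t\ge1$ \emph{active} if $S_{t-1}\le\rho$ and $S_t\ge-\rho$. Let $t_1<t_2<\dots$ be the active times. The \emph{adaptive rule} does not trade until $t_2$, and then proceeds as follows for $k=1,2,\dots$.
\begin{itemize}
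\item At time $t_{2^k}$ it computes, for each of $\theta^1,\dots,\theta^k$, the average reward of the trades that this fixed pair would have completed so far. An empty average is $0$. Let $\theta_k=(a_k,b_k)$ be the first maximizer.
\item At times $t\in(t_{2^k},t_{2^{k+1}}]$ it buys if it holds nothing and $S_t<a_k$. It sells if it holds the asset and $S_t>b_k$.
\end{itemize}

\begin{theorem}\label{thm:learn}
Let $\G=\R$, let Assumptions \ref{as:erg} and \ref{as:nonrigid} hold, and let $\psi$ be bounded and measurable. Then $J$ is continuous and depends only on $b-a$. Almost surely, the adaptive rule completes infinitely many trades, and its average reward per trade converges to $\max_\Theta J$.
\end{theorem}

The proof is given in Section \ref{sec:proofs}. The benchmark here is the best fixed pair in $\Theta$, not the best of all strategies.

Optimal buy-low, sell-high rules are known for specified diffusion models with discounting, see e.g.\ \cite{ZJA,ZZ}. A pathwise analysis through excursions is given in \cite{ACX}. For the ergodic criterion, \cite{LR} proposes a Kiefer--Wolfowitz scheme in the two thresholds. Theorem \ref{thm:learn} shows that there is only one effective parameter. It also shows that the global optimum can be learnt without smoothness, concavity or mixing conditions.

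\section{The limiting overshoots}\label{sec:overshoots}

Again let $\G=\R$. For i.i.d.\ increments, Assumption \ref{as:nonrigid} says that the walk is spread out. In that case, for a single level, it is shown in \cite{MV1} that the overshoots converge in total variation to the density $\P(X_1>y)/\E X_1^+$, $y>0$. The assumption is then also necessary, since otherwise all overshoots from a deterministic start have singular laws.

For two thresholds and dependent increments, the answer involves the finite dam of storage theory \cite{Moran}. With capacity $\delta:=b-a$, its content evolves by
\begin{equation}\label{eq:dam}
Z_{n+1}=\min\{\delta,\max\{0,Z_n+X_{n+1}\}\},\qquad n\in\Z .
\end{equation}
Write $V:=(Z_0+X_1-\delta)^+$ for the overflow and $V':=(-Z_0-X_1)^+$ for the shortfall.

\begin{theorem}\label{thm:dam}
Let $\G=\R$ and let Assumptions \ref{as:erg} and \ref{as:nonrigid} hold. Then \eqref{eq:dam} has an almost surely unique solution. It is stationary, $Z_0$ is a function of $(X_n)_{n\le0}$, and $c:=\E V=\E V'\in(0,\infty)$. The limiting trade $U_1^*$ has the following properties.
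\begin{enumerate}
\item[(i)] Its overshoot above $b$ and its undershoot below $a$ have the densities $\P(V>y)/c$ and $\P(V'>y)/c$, $y>0$, respectively.
\item[(ii)] Its mean gain equals
\[
\frac{\E X_1^2+2\,\E[Z_0X_1]}{2c}\in(0,\infty].
\]
Under (M), this is $\E X_1^2/(2c)$.
\item[(iii)] Its mean holding time is infinite.
\end{enumerate}
\end{theorem}

The proof is given in Section \ref{sec:proofs}.

\begin{remark}
For $a=b$ we have $Z\equiv0$. So the formula of \cite{MV1} remains valid for dependent increments satisfying our two assumptions. For any $a\le b$, Theorem \ref{thm:main}(i) and truncation show that the average gain has a finite limit exactly when $\E X_1^2<\infty$.
\end{remark}

\section{Proofs}\label{sec:proofs}

We start the walk from the infinite measure $\lambda$ and induce on the selling times. For i.i.d.\ walks and one level, this is the method of Mijatovi\'c and Vysotsky \cite{MV2}. Lemma \ref{lem:erg} is a version of Hopf's argument \cite{Hopf}, and Lemma \ref{lem:insert} is in the spirit of the zero--two law \cite{OS}. Conditional non-singularity assumptions like ours appear, together with the weak Bernoulli property, in Berbee's renewal theory for transient walks \cite{Berbee}.

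Let $P$ be the law of $X$ on $\G^\Z$, and let $\tau$ be the left shift. We identify a two-sided path $w=(S_n)_{n\in\Z}$ with the pair $(s,x)$, where $s=S_0$ and $x_n=S_n-S_{n-1}$. The shift of paths,
\[
\Gamma(s,x):=(s+x_1,\tau x),
\]
preserves $\M:=\lambda\otimes P$. Put $\F^-:=\sigma(S_n:n\le0)$ and $\F^+:=\sigma(S_n:n\ge0)$.

We use the following known facts.
\begin{itemize}
\item Under Assumption \ref{as:erg}, $\Gamma$ is conservative. See \cite{Atkinson}, and \cite[Theorem 3 and Proposition 6]{Schmidt}.
\item For a conservative invertible measure-preserving map, the first-return map to a set of finite positive measure is invertible and measure-preserving. If the original map is ergodic, so is the first-return map, and almost every orbit visits any given set of positive measure infinitely often in both time directions. See \cite[Chapter 1]{Aaronson}.
\end{itemize}

We also need a standard observation.

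\begin{lemma}\label{lem:inv}
Let $R$ be an invertible measure-preserving map of a finite measure space. Let $\mathcal G$ be a $\sigma$-algebra such that $R^n\mathcal G$ increases to the whole $\sigma$-algebra. Then every invariant set agrees almost everywhere with a set in $\mathcal G$.
\end{lemma}

\begin{proof}
The $L^1$ distance from its indicator to the $R^n\mathcal G$-measurable functions does not depend on $n$, and it tends to $0$.
\end{proof}

\subsection{Moving one block}

Regard $Y$ and $\Xi$ as functions of $x$, and let $H_K:=\{x:|x_1|+\dots+|x_m|\le K\}$. The next lemma provides a map that raises the block sum by $t$ and leaves the other increments alone.

\begin{lemma}\label{lem:block}
There are $K<\infty$, a Borel set $G\subset H_K$ with $P(G)>0$, a Borel set $D\subset G\times\G$ with sections $D_x$, and a Borel map $\Phi:D\times[0,1]\to H_K$, with the following properties.
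\begin{enumerate}
\item[(a)] Under $P(\cdot\cap G)$, the law of $(Y,\Xi)$ is absolutely continuous with respect to $\lambda\otimes\law{\Xi}$.
\item[(b)] Let $x\in G$. If $\G=\R$, then $0$ is a Lebesgue density point of $D_x$. If $\G=\Z$, then $1\in D_x$.
\item[(c)] Equip $D\times[0,1]$ with $P\otimes\lambda\otimes\mathrm{Leb}$. Preimages of $P$-null sets under $\Phi$ are null. For almost every $(x,t,u)$, the sequence $x'=\Phi(x,t,u)$ satisfies $\Xi(x')=\Xi(x)$ and $Y(x')=Y(x)+t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu_K$ be the law of $(Y,\Xi)$ under $P(\cdot\cap H_K)$. Let $p(y,\xi)$ be the density of its absolutely continuous part with respect to $\lambda\otimes\law{\Xi}$.

Suppose that $\G=\R$. By Assumption \ref{as:nonrigid}, this part is non-zero for large $K$. It is the restriction of $\nu_K$ to a Borel set $E_0$. By Lebesgue's density theorem, we may assume that $y$ is a density point of $\{p(\cdot,\xi)>0\}$ whenever $(y,\xi)\in E_0$. Put $G:=H_K\cap\{(Y,\Xi)\in E_0\}$.

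If $\G=\Z$, put $G:=H_K\cap\{p(Y+1,\Xi)>0\}$. This set has positive probability for large $K$.

In both cases, (a) and (b) hold with
\[
D:=\{(x,t)\in G\times\G:\ p(Y(x)+t,\Xi(x))>0\}.
\]
Let $\kappa(y,\xi;\cdot)$ be a regular conditional law of $x$ given $(Y,\Xi)$ under $P(\cdot\mid H_K)$. Choose a Borel map $\Phi$ such that, for uniform $u$, $\Phi(x,t,u)$ has the law $\kappa(Y(x)+t,\Xi(x);\cdot)$. The map $(x,t)\mapsto(Y(x)+t,\Xi(x))$ sends $P\otimes\lambda$ to $\lambda\otimes\law{\Xi}$, and it sends $D$ into $\{p>0\}$. On $\{p>0\}$ we have $\lambda\otimes\law{\Xi}\ll\nu_K$. This gives (c).
\end{proof}

\begin{lemma}\label{lem:erg}
The map $\Gamma$ is ergodic for $\M$.
\end{lemma}

\begin{proof}
Let $F$ be an invariant set. Apply Lemma \ref{lem:inv} to the first-return map to $\{|S_0|\le r\}$ with the trace of $\F^+$, and to its inverse with the trace of $\F^-$. Letting $r\to\infty$, we see that $F$ belongs to both $\F^+$ and $\F^-$, up to null sets. Since $\ind_F=\ind_F\circ\Gamma^m$, we have $\ind_F=f^-=f^+$ almost everywhere, where $f^-$ is a Borel function of $(S_n)_{n\le0}$ and $f^+$ is a Borel function of $(S_n)_{n\ge m}$.

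Let $x'=\Phi(x,t,u)$. The path $(s,x')$ agrees with $(s,x)$ at times $n\le0$, and with $(s+t,x)$ at times $n\ge m$. By Lemma \ref{lem:block}(c), for almost every $(s,x,t,u)$ with $(x,t)\in D$,
\[
f^+(s+t,x)=f^+(s,x')=f^-(s,x')=f^-(s,x)=f^+(s,x).
\]
Thus, for almost every $x\in G$, the group of almost-everywhere periods of $\ind_F(\cdot,x)$ contains almost all of $D_x$. By Lemma \ref{lem:block}(b), and Steinhaus' theorem in the real case, this group is $\G$. So $\ind_F(\cdot,x)$ is almost everywhere constant for these $x$.

The sets $\{x:\ind_F(\cdot,x)=i\text{ a.e.}\}$, $i=0,1$, are $\tau$-invariant. One of them has positive probability, hence probability one.
\end{proof}

It follows that $\M$-almost every path is unbounded above and below in both time directions. This property depends only on $x$. Hence all $T_n,L_n$ are almost surely finite, whatever $S_0$ is. From now on we consider only such paths.

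\subsection{Inserting trades}

Call a path \emph{flat} at time $n$ if its last value outside $[a,b]$, at or before $n$, exceeds $b$. Otherwise call it \emph{long}. A \emph{sale} occurs at $n$ if the path is long at $n-1$ and flat at $n$. A \emph{purchase} occurs in the opposite case. Let $A\in\F^-$ be the set of paths with a sale at time $0$, and let $N_q(w)$ be the number of sales in $(0,q]$.

Almost every orbit visits $A$, and $A\subset\{S_{-1}\le b<S_0\}$. Therefore
\begin{equation}\label{eq:finite}
\lambda\{s:(s,x)\in A\}\le x_0^+,\qquad 0<c:=\M(A)\le\E X_1^+<\infty .
\end{equation}
Let $\Q:=\M(\cdot\cap A)/c$, and let $R$ be the first-return map to $A$. It is invertible, preserves $\Q$ and is ergodic. For every path, $L_1$ is a sale and $L_2,L_3,\dots$ are the subsequent sales. On $A$ we have $R^n=\Gamma^{L_n}$. We define $(U_n^*)$ as the sequence $(U_n)$ under $\Q$. It is stationary and ergodic.

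On $A$, the next sale is determined by $\F^+$ and the previous sale by $\F^-$. So $R^{-1}\F^+\subset\F^+$ and $R\F^-\subset\F^-$ on $A$. The tail $\sigma$-algebra
\[
\T:=\bigcap_{n\ge0}R^{-n}\F^+\pmod{\Q}
\]
satisfies $R\T=\T$. Define the integer $d\ge0$ by
\begin{equation}\label{eq:d}
d\Z=\{j\in\Z:\ f\circ R^j=f\ \ \Q\text{-a.s.\ for all bounded $\T$-measurable }f\}.
\end{equation}
The right-hand side is a subgroup of $\Z$, so this makes sense. We do not yet know that $d\neq0$.

\begin{lemma}\label{lem:insert}
Let $q\ge1$. Let $w',w''$ be random paths on one probability space, whose laws are absolutely continuous with respect to $\M$. Suppose that they agree at all times $n\le0$ and $n\ge q$, and that their common value at $q$ exceeds $b$. Then $N_q(w')-N_q(w'')\in d\Z$ almost surely.
\end{lemma}

\begin{proof}
Conditioning on an event of positive probability preserves the hypotheses. So we may assume that $N_q(w')=j'$ and $N_q(w'')=j''$ are constant. Put $j=j'-j''$.

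The last sale at or before time $0$ is the same for both paths. Shift both paths to that time, obtaining $v',v''\in A$. Their laws are absolutely continuous with respect to $\Q$, because the union of all shifts of a null set is null. They have two properties:
\begin{enumerate}
\item[(1)] $R^{j'+1}v'$ and $R^{j''+1}v''$ agree at all times $n\ge0$;
\item[(2)] for $k\ge0$, $R^{-k}v'$ and $R^{-k}v''$ agree at all times $n\le k$.
\end{enumerate}
Indeed, in (1) both paths have been shifted to their common first sale after $q$. In (2) both have been shifted back by the same amount, which is at least $k$.

Let $f$ be bounded and $\T$-measurable, and put $g:=f\circ R^j$. For each $k\ge0$, the function $f\circ R^{-k}$ is $\T$-measurable. So it equals $h_k\circ R^{j''+1}$ almost surely, for a Borel function $h_k$ of $(S_n)_{n\ge0}$. By (1), almost surely,
\begin{equation}\label{eq:future}
g(R^{-k}v')=h_k(R^{j'+1}v')=h_k(R^{j''+1}v'')=f(R^{-k}v'').
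\end{equation}

Next we claim that
\begin{equation}\label{eq:past}
\E\,|g(R^{-k}v')-g(R^{-k}v'')|\to0,\qquad k\to\infty .
\end{equation}
Given $\eps>0$, choose $g_\eps$ depending on finitely many coordinates, with $|g_\eps|\le\|g\|_\infty$ and $\int|g-g_\eps|\dint\Q\le\eps$. By (2), $g_\eps(R^{-k}v')=g_\eps(R^{-k}v'')$ for large $k$. If $\pi$ is the $\Q$-density of the law of $v'$, then for all $k$ and all $\Lambda>0$,
\[
\E\,|g-g_\eps|(R^{-k}v')\le\Lambda\eps+2\|g\|_\infty\int(\pi-\Lambda)^+\dint\Q .
\]
The analogous bound holds for $v''$. Letting $\eps\to0$ and then $\Lambda\to\infty$ proves \eqref{eq:past}.

By \eqref{eq:future} and \eqref{eq:past}, $\E\,|f-g|(R^{-k}v'')\to0$. By Birkhoff's theorem for $R^{-1}$ and bounded convergence, the Ces\`aro means of this sequence tend to $\int|f-g|\dint\Q$. Hence $f=f\circ R^j$ almost surely, and $j\in d\Z$.
\end{proof}

We now produce such pairs by moving blocks that lie far above the thresholds. Let
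\[
B:=\{(s,x):\ x\in G,\ s>b+3K\}.
\]

\begin{lemma}\label{lem:batch}
For $\M$-almost every path, the number of sales between any two visits to $B$ belongs to $d\Z$. Consequently $d\ge1$. Under (N), $d=1$.
\end{lemma}

\begin{proof}
By invariance of $\M$, it suffices to consider visits at times $0$ and $n\ge1$. If $n\le m$, the path stays above $b$ in between and there is no sale.

Let $n>m$ and $x\in G\cap\tau^{-n}G$. The path $w=(s,x)$ visits $B$ at times $0$ and $n$ exactly when $s$ belongs to the half-line
\[
I_x:=\{s\in\G:\ s>b+3K,\ s+x_1+\dots+x_n>b+3K\}.
\]
Let $g_x(s)$ be the number of completed passages from below $a$ to above $b$ by the finite sequence $(s+x_1+\dots+x_k)_{m\le k\le n}$. This is a step function of $s$ with finitely many breakpoints, and it vanishes for large $s$. For $s\in I_x$ we have $N_n(w)=g_x(s)$.

For $s\in I_x$ and $t\in D_x\cap D_{\tau^nx}$, raise either the first or the second block by $t$:
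\[
w':=\big(s,\Phi(x,t,u)\big),\qquad w'':=\big(s,\tau^{-n}\Phi(\tau^nx,t,u)\big).
\]
For almost all such $(s,x,t,u)$, these paths agree at times $\le0$ and at times $\ge n+m$. On $[m,n]$ we have $w'=w+t$ and $w''=w$. Since $|t|\le2K$, both paths stay above $b$ on $[0,m]$ and on $[n,n+m]$. Hence
\[
N_{n+m}(w')=g_x(s+t),\qquad N_{n+m}(w'')=g_x(s).
\]
Replace the measure on the set of these quadruples by an equivalent probability. (If $P(G\cap\tau^{-n}G)=0$, there is nothing to prove.) By Lemma \ref{lem:block}(c), Lemma \ref{lem:insert} applies. It gives, for almost every $x\in G\cap\tau^{-n}G$,
\begin{equation}\label{eq:cong}
g_x(s+t)-g_x(s)\in d\Z\quad\text{for a.e.\ }t\in D_x\cap D_{\tau^nx}\text{ and a.e.\ }s\in I_x .
\end{equation}

If $\G=\Z$, take $t=1$. As $g_x$ vanishes for large $s$, it takes values in $d\Z$ on all of $I_x$.

If $\G=\R$, then $0$ is a density point of $D_x\cap D_{\tau^nx}$. So \eqref{eq:cong} holds for some $t>0$ smaller than every gap between breakpoints of $g_x$. Taking $s$ just below a breakpoint in $I_x$, we see that the values of $g_x$ on its two sides differ by an element of $d\Z$. Therefore
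\begin{equation}\label{eq:batch}
g_x(s)\in d\Z\quad\text{for every }s\in I_x\text{ that is not a breakpoint.}
\end{equation}
This proves the first claim.

Almost every path visits $B$, later makes a sale, and later visits $B$ again. So $d\Z$ contains a positive integer, and $d\ge1$.

Finally, assume (N). By the previous paragraph, there are $n$, $x$ and $s_0\in I_x$ such that $g_x(s_0)\ge1$, \eqref{eq:batch} holds, and the partial sums of $x$ are pairwise distinct. Let
\[
s^*:=a-\min_{m\le k\le n}(x_1+\dots+x_k).
\]
Then $s^*>s_0$. For $s$ slightly below $s^*$ we have $s\in I_x$, exactly one term of the finite sequence lies below $a$, and its last term lies above $b$. Thus $g_x(s)=1$, and \eqref{eq:batch} gives $d=1$.
\end{proof}

A martingale may repeat its values, so it needs a different argument. If $d\ge2$, Lemma \ref{lem:batch} forces the price, after certain sales, to fall below $a$ again before it visits $B$. We show that a square-integrable martingale cannot do this.

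\begin{lemma}\label{lem:mart}
Under (M), $d=1$.
\end{lemma}

\begin{proof}
Suppose that $d\ge2$. Let $\ell(w)\in\Z/d\Z$ be the number of sales in $(\beta,0]$ modulo $d$, where $\beta\le0$ is the time of the last visit to $B$. By Lemma \ref{lem:batch},
\[
\ell\circ\Gamma=\ell+\ind_A\circ\Gamma\pmod d\qquad\M\text{-a.e.}
\]
In particular $\ell\circ R=\ell+1$ on $A$. So $A_1:=A\cap\{\ell=1\}$ is $R^d$-invariant and $\Q(A_1)=1/d$. By Lemma \ref{lem:inv}, applied to $R^{-d}$ and $\F^-$, we may change $A_1$ by a null set so that $A_1\in\F^-$.

Let $C:=\{\ell=1,\ S_0\ge a\}$, with sections $C_x=\{s:(s,x)\in C\}$. For almost every $x$ there is $k\ge0$ with $\tau^{-k}x\in G$. For all large $s$, the path $(s,x)$ visits $B$ at time $-k$ and stays above $b$ on $[-k,0]$, so that $\ell(s,x)=0$. Hence
\begin{equation}\label{eq:section}
\lambda(C_x)<\infty\quad\text{for }P\text{-a.e.\ }x .
\end{equation}
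The sets $\Gamma^k(A_1\cap\{T_1>k\})$, $k\ge0$, are contained in $C$ up to null sets. They are disjoint, because $k$ is the time since the last sale.

For $r\ge1$, let $h$ be the convex $C^1$ function that vanishes on $[a+r,\infty)$ and has $h''=(2/r)\ind_{[a,a+r]}$. Then $h\ge0$ and $|h'|\le2$. Also $h\ge r$ on $(-\infty,a]$, while $r-h(y)\ge\min(y-a,1)$ for $y\ge a$. The Taylor remainder
\[
\Delta(s,z):=h(s+z)-h(s)-h'(s)z=z^2\int_0^1(1-u)h''(s+uz)\dint u
\]
satisfies
\begin{equation}\label{eq:rem}
0\le\Delta(s,z)\le z^2/r,\qquad\int\Delta(s,z)\,\lambda(\mathrm ds)\le2z^2 .
\end{equation}

For $k\ge0$, integrate $\ind_{A_1\cap\{T_1>k\}}h'(S_k)$ over $s$. The result is a function of $(x_n)_{n\le k}$, bounded in absolute value by $2x_0^+$ because of \eqref{eq:finite}. By (M) and Fubini's theorem,
\[
\int_{A_1\cap\{T_1>k\}}h'(S_k)X_{k+1}\dint\M=0 .
\]
Now expand $h(S_{T_1\wedge n})-h(S_0)$ as a telescoping sum, integrate over $A_1$, and apply Fatou's lemma as $n\to\infty$. Using \eqref{eq:rem} in the last step, we get
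\begin{align*}
0<\int_{A_1}\min(S_0-a,1)\dint\M
&\le\int_{A_1}\big(h(S_{T_1})-h(S_0)\big)\dint\M\\
&\le\sum_{k\ge0}\int_{A_1\cap\{T_1>k\}}\Delta(S_k,X_{k+1})\dint\M\\
&\le\int_C\Delta(S_0,X_1)\dint\M
\le\E\Big[X_1^2\min\Big(2,\frac{\lambda(C_X)}r\Big)\Big].
\end{align*}
The first integral does not depend on $r$. The last expression tends to $0$ as $r\to\infty$, by \eqref{eq:section} and dominated convergence. This is a contradiction.
\end{proof}

\subsection{Proofs of the theorems}

Let $\M^+$ and $\Q^+$ be the images of $\M$ and $\Q$ on one-sided paths $(S_n)_{n\ge0}$. The next lemma passes from $\M^+$ to an arbitrary initial price.

\begin{lemma}\label{lem:start}
For the walk of Section \ref{sec:stability}, there is a finite random time $\zeta$ such that $\law{(S_{\zeta+n})_{n\ge0}}\ll\M^+$.
\end{lemma}

\begin{proof}
Let $\zeta:=m+\min\{k\ge0:\tau^kX\in G\}$, which is finite by ergodicity. Fix $k$ and condition on $S_0$. The path $(S_{k+m+n})_{n\ge0}$ is then a function of $(Y,\Xi)\circ\tau^k$. Its increments are coordinates of $\Xi\circ\tau^k$, and its initial value is $Y\circ\tau^k$ plus a function of $\Xi\circ\tau^k$. By translation invariance of $\lambda$, this function maps $\lambda\otimes\law{\Xi}$ to $\M^+$. Lemma \ref{lem:block}(a) gives absolute continuity on $\{\zeta=k+m\}$. Now sum over $k$.
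\end{proof}

We shall also use the following \emph{synchronization property}. Suppose that two traders use the same thresholds from some time on, with arbitrary initial positions. Their positions agree from the first time the price is outside $[a,b]$. Each makes at most one sale up to and including the first time the price exceeds $b$, and after that time their trades coincide.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $d$ from \eqref{eq:d}. Let $S^{(n)}:=(S_{L_n+j})_{j\ge0}$. The map $R$ acts on one-sided paths, $S^{(n+1)}=RS^{(n)}$, and $(U_{n+1},U_{n+2},\dots)$ is a fixed measurable function of $S^{(n)}$.

Restart the strategy at the time $\zeta$ of Lemma \ref{lem:start}. By synchronization, its first sale is $L_\nu$ for a finite random index $\nu$. Under $\M$, the event that $S^{(1)}$ lies in a given $\Q^+$-null set is null, since it is contained in the union of the shifts of a null subset of $A$. Hence $\law{S^{(\nu)}}\ll\Q^+$. Birkhoff's theorem for $R$ now gives (i).

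For (ii), write $\P(S^{(\nu)}\in\cdot\,,\ \nu=j)=f_j\Q^+$. For $n\ge k$,
\begin{equation}\label{eq:mix}
\Big\|\law{S^{(n)}}-\sum_{j\le k}R_*^{n-j}(f_j\Q^+)\Big\|=\P(\nu>k),
\end{equation}
where $R_*$ denotes the image measure and $\|\cdot\|$ the total variation norm. Put $\bar f_j:=\E_\Q[f_j\mid\T]$. By the reverse martingale theorem,
\[
\big\|R_*^n(f_j\Q^+)-R_*^n(\bar f_j\Q^+)\big\|
=\int\big|\E_\Q[f_j\mid R^{-n}\F^+]-\bar f_j\big|\dint\Q\to0 .
\]
By \eqref{eq:d}, $\bar f_j\circ R^d=\bar f_j$, and $d\ge1$ by Lemma \ref{lem:batch}. So $R_*^n(\bar f_j\Q^+)$ is $d$-periodic in $n$. Its average over a period is $R$-invariant and absolutely continuous with respect to $\Q^+$. By ergodicity, this average equals $\P(\nu=j)\Q^+$. In \eqref{eq:mix}, let $n\to\infty$ along a residue class and then $k\to\infty$. This proves (ii).

Under (M) or (N), $d=1$ by Lemmas \ref{lem:batch} and \ref{lem:mart}. Every set in $\T$ is then $R$-invariant, hence trivial. The tail of $(U_n^*)$ is contained in $\T$, which proves (iii).
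\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:learn}]
Write $A_\theta$ and $c(\theta)$ to show the dependence on the thresholds. Let $f_\theta$ be the reward of the trade ending at time $0$ on $A_\theta$, and $0$ elsewhere. Then $\int f_\theta\dint\M=c(\theta)J(\theta)$. Adding a constant to a path preserves $\M$, gains and holding times. So $J$ depends only on $b-a$.

For $\theta\in\Theta$ we have $A_\theta\subset E:=\{S_{-1}\le\rho,\ S_0\ge-\rho\}$, and
\[
e:=\M(E)=\E(2\rho+X_1)^+\in(0,\infty).
\]
Let $\beta<0$ be the last negative time at which the path exceeds $\rho$. At that time the path is flat for every $\theta\in\Theta$. For $\theta=(a,b)$, let $E_{\theta,\eps}$ be the set of paths in $E$ that come within $\eps$ of $a$ or $b$ during $(\beta,0]$. Since $\M(S_n\in\{a,b\})=0$ for every $n$, we have $\M(E_{\theta,\eps})\to0$ as $\eps\to0$. If $\theta'\in\Theta$ and $|\theta'-\theta|<\eps$, then
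\begin{equation}\label{eq:bracket}
|f_{\theta'}-f_\theta|\le2\|\psi\|_\infty\ind_{E_{\theta,\eps}},\qquad
|\ind_{A_{\theta'}}-\ind_{A_\theta}|\le\ind_{E_{\theta,\eps}} .
\end{equation}
Indeed, for paths in $E\setminus E_{\theta,\eps}$ both pairs trade at the same times during $(\beta,0]$. So $c$ and $J$ are continuous on every compact $\Theta$, and $\min_\Theta c>0$.

Let $r_n(\theta)$ and $q_n(\theta)$ be the total reward and the number of the trades completed with the fixed pair $\theta$ by time $t_n$. We claim that, almost surely,
\begin{equation}\label{eq:ulln}
\sup_{\theta\in\Theta}\left(\Big|\frac{r_n(\theta)}n-\frac{c(\theta)J(\theta)}e\Big|
+\Big|\frac{q_n(\theta)}n-\frac{c(\theta)}e\Big|\right)\to0 .
\end{equation}
By synchronization, $r_n(\theta)$ and $q_n(\theta)$ differ by uniformly bounded amounts from the sums of $f_\theta$ and $\ind_{A_\theta}$ over the first $n$ visits to $E$. Given $\eta>0$, cover $\Theta$ by finitely many open balls whose centres $\theta$ and radii $\eps$ satisfy $\M(E_{\theta,\eps})<\eta$. Apply Birkhoff's theorem for the first-return map to $E$ to the finitely many corresponding functions $f_\theta$, $\ind_{A_\theta}$ and $\ind_{E_{\theta,\eps}}$. Using \eqref{eq:bracket} and letting $\eta\to0$ along a sequence, we obtain \eqref{eq:ulln} for $\M^+$-almost every path.

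Deleting an initial segment of the path changes $r_n$ and $q_n$ by amounts bounded uniformly in $n$ and $\theta$. So Lemma \ref{lem:start} gives \eqref{eq:ulln} for every $S_0$.

By \eqref{eq:ulln}, $r_n/q_n\to J$ uniformly on $\Theta$. Since $J$ is continuous and $(\theta^i)$ is dense, $J(\theta_k)\to J^*:=\max_\Theta J$.

The adaptive rule sells only at active times. Let $2^k<n\le2^{k+1}$. By synchronization and \eqref{eq:ulln}, its reward and its number of sales during $(t_{2^k},t_n]$ are, respectively,
\[
(n-2^k)\,\frac{c(\theta_k)J(\theta_k)}e+o(2^k)\qquad\text{and}\qquad(n-2^k)\,\frac{c(\theta_k)}e+o(2^k),
\]
uniformly in $n$. Now sum over the epochs up to time $t_n$. The number of sales is at least $n\min_\Theta c/e-o(n)$. The total reward differs from $J^*$ times this number by $o(n)$. The theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dam}]
If $(s,x)$ is flat at time $0$, so is $(s',x)$ for every $s'>s$. The path is flat for $s>b$ and long for $s<a$. So the flat values of $s$ form a half-line with endpoint $a+Z_0(x)$, where $Z_0\in[0,\delta]$ depends only on $(x_n)_{n\le0}$. Put $Z_n:=Z_0\circ\tau^n$.

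A path is flat at time $1$ exactly when $S_1>b$, or when $S_1\ge a$ and it is flat at time $0$. Hence
\[
a+Z_1=\min\{b,\max\{a,a+Z_0+X_1\}\},
\]
which is \eqref{eq:dam}. For uniqueness, note that before any given time there is almost surely an interval over which the increments sum to more than $\delta$. A solution started from $0$ at the beginning of this interval reaches $\delta$ within it. By monotonicity, all solutions then coincide.

Up to $\M$-null sets, a sale occurs at time $1$ exactly when $0<S_1-b<V$. A purchase occurs at time $1$ exactly when $0<a-S_1<V'$. Under $\M$, the pair $(S_1,X)$ has the distribution $\lambda\otimes P$. This gives $\M(A)=\E V$ and the overshoot density.

Let $A'$ be the set of paths with a purchase at time $0$. The map $\Gamma^{T_1}:A\to A'$ is a bijection that is piecewise a power of $\Gamma$, so it preserves $\M$. This gives $\M(A)=\E V'$ and the undershoot density, proving (i).

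By (i), the mean gain is $\delta+\E[V^2+(V')^2]/(2c)$. As is customary in queueing theory, we square the balance equation $Z_0+X_1=Z_1+V-V'$. Since $Z_1=\delta$ on $\{V>0\}$ and $Z_1=0$ on $\{V'>0\}$,
\[
(Z_0+X_1)^2=Z_1^2+2\delta V+V^2+(V')^2 .
\]
Taking expectations and using $\E Z_0^2=\E Z_1^2<\infty$ yields (ii). Under (M) we have $\E[Z_0X_1]=0$.

Finally, split the paths that are long at time $0$ according to the time of their last purchase. By invariance of $\M$,
\[
c\,\E_\Q[L_1-T_1]=\M(\text{long at time }0)\ge\M(S_0<a)=\infty ,
\]
which is (iii).
\end{proof}

\section{Conclusions and open problems}\label{sec:con}

For stationary ergodic zero-mean increments, non-rigidity suffices for the long-run criterion of \cite{LR} to be well defined. For real prices and bounded rewards, it also suffices for optimizing this criterion over a compact set of thresholds from a single path. If moreover the price is a square-integrable martingale or never repeats a value, the trades converge in total variation.

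The argument is qualitative. It would be interesting to find rates of convergence and central limit theorems in fractional volatility models, and regret bounds for the adaptive rule. Continuous-time prices with jumps are also not treated here.

\end{document}
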